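# Exact Domination and Minimal Driver Sets in Causal Bayesian Networks with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who knows only the structure of a Causal Bayesian Network (CBN) must choose driver variables with which to steer some targets. Nobandegani and Psaromiligkos found a sufficient and minimal choice when every variable is observed and any number of drivers may be used. We remove both assumptions. We give a necessary and sufficient graphical criterion, testable in polynomial time, for one driver set to dominate another when drivers read their observed ancestors. The criterion is sharp: for each driver set there is a single parametrization in which it succeeds with probability one, while every set that does not dominate it succeeds with probability at most $\varepsilon$. This determines the minimal search space under any constraint on the drivers. Without constraints, a smallest search space can be listed with polynomial delay. Under a budget, recognizing an indispensable driver set is polynomial without hidden variables and coNP-complete with them.

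## 1. Introduction

Where should an agent intervene to make an outcome likely, if she knows the causal structure of her environment but none of its probabilities? Nobandegani and Psaromiligkos (2015) call this problem Targeted Probabilistic Structural controllability (TPS-controllability). Their algorithm $\mathcal C^*$ walks backward from the targets and stops at the first intervenable variables it meets. Their main theorem says that the resulting set $X^*$ is sufficient when each driver may read all its ancestors. They also show that, for maximization, some parametrization defeats every proper subset of $X^*$.

With hidden variables, $X^*$ can be arbitrarily far from optimal. With a budget, it may be unavailable. Later characterizations treat hidden variables when drivers read nothing (Lee and Bareinboim 2018, 2019), or a single driver that reads its ancestors when nothing is hidden (Simoes et al. 2026). For several informed drivers together with hidden variables, Lee and Bareinboim (2020) give sufficient conditions for domination.

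We determine the whole domination order. Our contributions are three.

1. We characterize when one choice of drivers and observations is at least as good as another in every parametrization (Theorem 1). The dominated choice is arbitrary. The dominating choice must be *closed*, a condition met by both atomic and ancestor-reading interventions. The theorem settles which choices must be kept under any feasibility constraint (Corollary 1).
2. We extend both the sufficiency and the minimality of $X^*$ to arbitrary hidden variables (Theorem 2).
3. We solve the fully observed problem for every budget, and show that hidden variables make the corresponding test coNP-complete (Theorem 3).

## 2. Notation and Terminology

The causal structure is a directed acyclic graph (DAG) $G$ on $V\cup H$. Variables in $V$ are observed. Variables in $H$ are hidden and have no parents. The targets are $O\subseteq V$, and the intervenable variables are $I\subseteq V$. We write $\mathrm{pa}(v)$ for the observed parents of $v$, and $\mathrm{An}(v)$ for its observed ancestors, including $v$. Both extend to sets by union.

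A *parametrization* assigns a finite value set and a conditional distribution to each variable. Equivalently, each $v\in V$ is a function of its parents and of a private noise variable. We call this its *natural equation*. The hidden variables and the private noises are mutually independent, and together they form the *noise*.

Hidden variables with parents reduce to this setting (cf. Evans 2016). Join two observed variables whenever a directed path with hidden interior connects them. Make each hidden variable a root pointing to the observed variables it reaches by such paths. The two graphs allow the same behavior under all interventions on $V$: in one direction the root carries the private noise of the hidden variable, and in the other the hidden variables forward their inputs.

**Def. (Siblings and Districts):** Two observed variables are *siblings* if they share a hidden parent. The *districts* of $N\subseteq V$ are the connected components of the sibling graph restricted to $N$. A sibling of a district is a sibling of one of its members.

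**Def. (Border):** For $N\subseteq V$, let
$$R(N)=O\cup N\cup\mathrm{pa}(N),\qquad \partial N=R(N)\setminus N.$$
We call $\partial N$ the *border* of $N$. Note that $R(N)$ increases with $N$.

## 3. Motivating Example

Consider $z\to w\to x\to o$, with a hidden $h$ pointing to $w$ and $o$. Let $I=\{x,z\}$, so that $\mathcal C^*$ returns $\{x\}$. Let $h$ be uniform on $q$ values and let $z$ be naturally $0$. Put $w=h$ if $z=1$, and $w=0$ otherwise. The target takes its desired state exactly when $x=h$. Then $\{x\}$ achieves $1/q$, whereas $\{x,z\}$ achieves $1$. All the influence of $z$ passes through $x$, yet $z$ is needed to turn $w$ into a sensor.

Intervention can also destroy information. If $h$ is a parent of $x$ and the natural equation is $x=h$, doing nothing achieves $1$, while driving $x$ alone still achieves $1/q$.

Not every sensor matters. In the first graph, replace $h\to o$ by $h\to v\to o$, with $v$ observed and not intervenable, and add $v\to x$. Now $x$ can draw a fictitious $h$ from its conditional law given $v$, which serves as well as the real one. So $z$ is no longer needed. Our criterion distinguishes these situations.

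## 4. Intervention Policy

**Def. (Intervention Pair):** A pair $\sigma=(X,S)$ consists of drivers $X\subseteq I$ and a scope $S_x\subseteq V\setminus\{x\}$ for each $x\in X$. Its intervention graph $G_\sigma$ is obtained by replacing all parents of each driver $x$ by $S_x$, and is required to be acyclic. We write $\mathrm{An}_\sigma$ for observed ancestors in $G_\sigma$.

A *policy* for $\sigma$ replaces the natural equation of each $x\in X$ by a conditional distribution given $S_x$. Deterministic policies suffice for maximizing the probability of an event, since a policy's random choices can be fixed at their best values.

**Def. (Closed Pair):** The pair $\sigma$ is *closed* if $\mathrm{An}_\sigma(x)=S_x\cup\{x\}$ for every $x\in X$.

Both ends of the hierarchy of Nobandegani and Psaromiligkos are closed: *class-0*, where $S_x=\varnothing$, and *class-$\infty$*, where $S_x=\mathrm{An}(x)\setminus\{x\}$. So is any pair whose drivers read all their observed predecessors in a fixed topological order.

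**Def. (Extension):** A parametrization $M'$ *extends* $M$ if every variable has an old part and a new part, with the following properties. The old parts obey the natural equations of $M$. The new part of $v\in V$ is a function of its own old part, its observed parents, and new noise. The new noise consists of new private noises and the new parts of hidden variables, and is independent of the old noise.

**Lemma 1. (Extensions Do Not Help):** *Let $\sigma$ be closed and let $M'$ extend $M$. For any event on the old parts, the best probability that $\sigma$ achieves in $M'$ is at most the best it achieves in $M$.*

**Proof:** Fix a deterministic policy in $M'$ and condition on the new noise. By induction along $G_\sigma$, the full value of each $v\in V$ is a function of the old parts of $\mathrm{An}_\sigma(v)$. Closedness and acyclicity give $\mathrm{An}_\sigma(s)\subseteq S_x$ for every $s\in S_x$. So the old part of each driver $x$ is a function of the old parts of $S_x$. The old parts therefore evolve as in $M$ under some policy for $\sigma$. Now average over the new noise. ∎

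## 5. TPS-Controllability: Formalization

An *instance* is a parametrization together with an event $A$ on the targets. The *value* $\mathrm{val}(\sigma)$ is the largest probability of $A$ over policies for $\sigma$. Minimization is covered by complementing $A$.

**Def. (Domination):** We write $\sigma\succcurlyeq\tau$ if $\mathrm{val}(\sigma)\ge\mathrm{val}(\tau)$ in every instance.

**Def. (Sufficient Family):** Let $\mathcal F$ be the family of pairs available to the agent. A subfamily is *sufficient* if, in every instance, it contains a pair whose value is largest in $\mathcal F$.

Nobandegani and Psaromiligkos take $A$ to be one joint state of the targets, so our sufficiency statements cover their objectives. With a single target $o$, our necessity statements do too. Indeed, if $A\neq\varnothing$, replace $o$ by the indicator of $A$ and redefine the equations of its children arbitrarily. No pair changes its value, because no ancestor of $o$ in an intervention graph reads $o$.

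## 6. TPS-Controllability: Algorithm $\mathcal D^*$

In this section, $\sigma=(X,S)$ is closed and $\tau=(Z,T)$ is arbitrary.

**Def. (Certificate):** A set $N\subseteq V$ is a *certificate* for $(\sigma,\tau)$ if:

- **(C1)** $N\cap(X\cup Z)=\varnothing$ and $\partial N\subseteq X$.
- **(C2)** For every $x\in\partial N$, we have $N\cap\mathrm{An}_\tau(x)\subseteq S_x$.
- **(C3)** For every $x\in\partial N$, each district $Q$ of $N$ that has a sibling $w\in\mathrm{An}_\tau(x)\setminus(N\cup Z)$ satisfies $Q\subseteq S_x$.

Algorithm $\mathcal D^*$ starts from $N=\varnothing$ and repeatedly performs the first step that applies.

1. If there is a $w\in\partial N\setminus X$: reject if $w\in Z$, and otherwise add $w$ to $N$.
2. If (C2) fails: reject.
3. If (C3) fails for some $x,Q,w$: reject if $w\in X$, and otherwise add $w$ to $N$.
4. Accept.

There are at most $|V|$ additions, so the running time is polynomial. The set $N$ always avoids $X\cup Z$, so on acceptance it is a certificate.

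**Theorem 1. (Exact Domination):** *Let $\tau$ be any pair.*

*(a) A closed pair $\sigma$ dominates $\tau$ iff a certificate for $(\sigma,\tau)$ exists, iff $\mathcal D^*$ accepts.*

*(b) For every $\varepsilon>0$ there is one instance in which $\mathrm{val}(\tau)=1$, and $\mathrm{val}(\sigma)\le\varepsilon$ for all closed $\sigma$ that do not dominate $\tau$.*

### Algorithm $\mathcal D^*$: Justification

**On the Sufficiency of Certificates:** The drivers on the border simulate $\tau$, using a common fictitious copy of the hidden variables.

**Lemma 2.** *If a certificate $N$ exists, then $\sigma\succcurlyeq\tau$.*

**Proof:** Fix an instance and an optimal deterministic policy for $\tau$. For a district $Q$ of $N$, let $H_Q$ be its set of hidden parents. These sets are disjoint. Freeze all other hidden variables, and all private noises outside $N$, at values under which $A$ has probability at least $\mathrm{val}(\tau)$. The remaining noise keeps its law.

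For $x\in\partial N$, substitute equations backward in $G_\tau$, stopping at members of $N$. The equations used are those of variables in $\mathrm{An}_\tau(x)\setminus N$, and only those outside $Z$ read hidden variables. Writing $r$ for a value of $R(N)$ and $h=(h_Q)_Q$ for a value of the sets $H_Q$, we obtain an equation
$$r_x=g_x(r,h).$$
By (C2), $g_x$ reads $r$ only on $N\cap S_x$. By (C3), it reads $h_Q$ only if $Q\subseteq S_x$. Put
$$\phi_Q(r,h_Q)=\mathbb P(h_Q)\prod_{v\in Q}\mathbb P(r_v\mid r_{\mathrm{pa}(v)},h_Q),\qquad c_Q(r)=\sum_{h_Q}\phi_Q(r,h_Q).$$
Let $\rho_Q(h_Q\mid r)=\phi_Q(r,h_Q)/c_Q(r)$, taking $\rho_Q$ uniform when $c_Q(r)=0$. These quantities read $r$ only on $Q\cup\mathrm{pa}(Q)$. Under $\tau$, with the frozen noise, $R(N)$ has the law
$$p(r)=\prod_Qc_Q(r)\;\sum_h\prod_Q\rho_Q(h_Q\mid r)\prod_{x\in\partial N}\mathbf 1[r_x=g_x(r,h)].\tag{1}$$

For each $Q$ and each value of $Q\cup\mathrm{pa}(Q)$, draw an independent sample from $\rho_Q$. This gives a table $\Lambda(r)=(\Lambda_Q(r))_Q$. Given the table, let each $x\in\partial N$ play $g_x(r,\Lambda(r))$, and let the other drivers of $\sigma$ play constants. This is a policy for $\sigma$: if $Q\subseteq S_x$, then $Q\cap X=\varnothing$ and closedness give $\mathrm{pa}(Q)\subseteq S_x$.

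Under this policy, the equations of $R(N)$ involve no observed variable outside $R(N)$. Its law is therefore
$$\prod_Qc_Q(r)\prod_{x\in\partial N}\mathbf 1[r_x=g_x(r,\Lambda(r))].$$
For each fixed $r$, the average of this expression over tables is (1). Since $O\subseteq R(N)$, some table gives $A$ probability at least $\mathrm{val}(\tau)$. ∎

**On the Necessity of Certificates:** Call $R\subseteq V$ *separating* if, for every $\varepsilon>0$, there are a parametrization and an event on $R$ that $\tau$ achieves with probability $1$ and $\sigma$ with probability at most $\varepsilon$. We show that $R(N)$ is separating when $\mathcal D^*$ rejects. We then undo the additions one at a time until only the targets remain.

Two devices are used. Let $q$ be a prime. A *register* is an additional coordinate of a variable, with values in $\mathbb F_q^2$.

*Relays.* Suppose $w\notin Z$ and $w\in\mathrm{An}_\tau(x)$. Give a register to each variable on a directed path from $w$ to $x$ in $G_\tau$. The natural content of the register of $w$ is the *message*. Each later variable outside $Z$ naturally copies the register of its predecessor, which is one of its parents in $G$. Each later variable in $Z$ naturally holds $0$, but the policy for $\tau$ makes it copy. Under $\tau$, the register of $x$ thus holds the message. The path may have length zero.

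*Shared keys.* Suppose $N\cap(X\cup Z)=\varnothing$, $\partial N\subseteq X$, and (C3) fails for $x,Q,w$. Choose $v_0\in Q\setminus S_x$. By closedness, $v_0\notin\mathrm{An}_\sigma(x)$. Choose a path of distinct siblings $v_0,\dots,v_\ell=w$ with $v_0,\dots,v_{\ell-1}\in Q$. For $1\le i\le\ell$, add an independent uniform coordinate $u_i\in\mathbb F_q^2$ to a common hidden parent of $v_{i-1}$ and $v_i$. For $i<\ell$, give $v_i$ a separate register holding its *share*:
$$s_0=u_1,\qquad s_i=u_{i+1}-u_i\quad(1\le i<\ell).$$
The *key* is $\kappa=u_\ell$, which the natural equation of $w$ may read. The key has two properties.

- **(P1)** Under either pair, $\kappa$ is the sum of the shares, so it can be read from $R(N)$.
- **(P2)** The key is uniform and independent of $s_1,\dots,s_{\ell-1}$. Under $\sigma$, once these shares are fixed, no equation of a variable in $\mathrm{An}_\sigma(x)$ reads the $u_i$, except possibly the natural equation of $w$.

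The independence in (P2) holds because $(u_1,\dots,u_\ell)\mapsto(s_1,\dots,s_{\ell-1},\kappa)$ is a bijection. The rest holds because $v_0\notin\mathrm{An}_\sigma(x)$.

**Lemma 3. (Rejection):** *If $\mathcal D^*$ rejects at $N$, then $R(N)$ is separating.*

**Proof:** All variables not mentioned below are constant.

In Step 1, $w\in Z\setminus X$ lies in $R(N)$. Let $w$ be a bit that is naturally $0$, and take the event $w=1$.

In Step 2, there are $x\in\partial N$ and $v\in N\cap\mathrm{An}_\tau(x)$ with $v\notin S_x$, hence $v\notin\mathrm{An}_\sigma(x)$. Let $v$ draw a uniform message from its private noise, and relay it to $x$. Take the event that the registers of $v$ and $x$ agree. Under $\tau$ they always agree. Under $\sigma$ they are independent, so they agree with probability $q^{-2}$.

In Step 3, $w\in X\setminus Z$. Set up a shared key, and relay $\kappa$ from $w$ to $x$. Take the event that the relay register of $x$ equals the sum of the shares. It is certain under $\tau$. Under $\sigma$, the natural equation of $w$ is removed. By (P2), $x$ is then independent of $\kappa$, and the probability is $q^{-2}$.

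Taking $q$ large completes the proof. ∎

**Lemma 4. (Removing Parents):** *Let $w\in R\setminus(X\cup Z)$. If $R\cup\mathrm{pa}(w)$ is separating, so is $R$.*

**Proof:** Extend a witnessing parametrization by letting the new part of $w$ list the old parts of its observed parents. Neither pair drives $w$, so under either pair the old event can be read from $R$. The old policy for $\tau$ still succeeds, and Lemma 1 bounds the value of $\sigma$. ∎

The remaining step removes a sensor $w$ from the event. We make $x$ report the value of $w$, together with a tag that it cannot forge.

**Lemma 5. (Removing a Sensor):** *Suppose Step 3 adds $w$ to $N$. If $R(N)\cup\{w\}$ is separating, so is $R(N)$.*

**Proof:** Here $w\notin N\cup X\cup Z$, so $w\notin R(N)$. Take a witness on $R(N)\cup\{w\}$ with event $A$ and error $\varepsilon/2$. Choose a prime $q\ge2/\varepsilon$ large enough to identify the values of $w$ with distinct elements of $\mathbb F_q$.

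Extend the witness by a shared key $\kappa=(\alpha,\beta)$ and a relay from $w$ to $x$. The message is $(m,\alpha m+\beta)$, where $m$ is the old part of $w$. Write $(m',t')$ for the relay register of $x$. Let $A'$ be the event that

- $t'=\alpha m'+\beta$, and
- the old parts of $R(N)$, with $m'$ in the place of $w$, form an element of $A$.

By (P1), $A'$ is an event on $R(N)$. The pair $\tau$ achieves it with probability one, by using its old policy and relaying.

Fix a deterministic policy for $\sigma$. If $A'$ holds and $m'=m$, then the old parts satisfy $A$. By Lemma 1, this has probability at most $\varepsilon/2$. It remains to show
$$\mathbb P(m'\ne m,\ t'=\alpha m'+\beta)\le1/q.\tag{2}$$
Condition on the old noise and on $s_1,\dots,s_{\ell-1}$. The key remains uniform.

If $w\notin\mathrm{An}_\sigma(x)$, then $(m',t')$ is fixed by (P2), and (2) follows.

If $w\in\mathrm{An}_\sigma(x)$, then (P2) shows that all proper ancestors of $w$ in $G_\sigma$ that lie in $V$ are fixed. Hence $m$ is fixed. Again by (P2), $(m',t')$ is a function of $t=\alpha m+\beta$. Given $t$, the variable $\alpha$ is uniform. When $m'\neq m$, the equation $\alpha(m'-m)=t'-t$ has exactly one solution $\alpha$. This proves (2), so $\mathbb P(A')\le\varepsilon$. ∎

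**Proof of Theorem 1:** Acceptance yields a certificate, and a certificate yields domination by Lemma 2.

Suppose $\mathcal D^*$ passes through $\varnothing=N_0\subset\dots\subset N_n$ and rejects. By Lemma 3, $R(N_n)$ is separating. If $N_{j+1}=N_j\cup\{w\}$, then
$$R(N_{j+1})=R(N_j)\cup\{w\}\cup\mathrm{pa}(w).$$
If this set is separating, so is $R(N_j)\cup\{w\}$, by Lemma 4. Then so is $R(N_j)$: after Step 1 because $w\in R(N_j)$, and after Step 3 by Lemma 5. By downward induction, $R(\varnothing)=O$ is separating, so $\sigma$ does not dominate $\tau$. This proves (a).

For (b), take a witness with error $\varepsilon$ for each of the finitely many closed pairs that do not dominate $\tau$. Form their product, in which each variable has one coordinate per witness and the coordinates use independent noise. Let the event be the intersection of their events. The pair $\tau$ succeeds by playing each coordinate separately. The product extends each factor, so by Lemma 1 each of these closed pairs has value at most $\varepsilon$. ∎

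Because one instance defeats all competitors at once, several pairs cannot jointly replace $\tau$ unless one of them does so alone.

**Corollary 1. (Arbitrary Constraints):** *Let $\mathcal F$ be any nonempty family of closed pairs.*

*(a) A subfamily is sufficient iff it contains a dominator of every member of $\mathcal F$.*

*(b) A member of $\mathcal F$ is the unique optimum in some instance iff no other member dominates it.*

*(c) Suppose some target is driven by no member of $\mathcal F$. Let $f:\mathcal F\to[0,1]$ satisfy $f(\sigma)\ge f(\tau)$ whenever $\sigma\succcurlyeq\tau$. Then for every $\varepsilon>0$ some instance has $f\le\mathrm{val}\le f+\varepsilon$ on $\mathcal F$.*

**Proof:** Parts (a) and (b) follow from Theorem 1(b) and the definition of domination.

For (c), take the product over $\tau\in\mathcal F$ of the instances of Theorem 1(b), with events $A_\tau$ and error $\varepsilon/|\mathcal F|$. Give the undriven target an independent finite-valued coordinate $\theta$ with $\mathbb P(\theta\le f(\tau))=f(\tau)$ for all $\tau$. Take the event
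$$\bigcup_{\tau\in\mathcal F}\big(A_\tau\cap\{\theta\le f(\tau)\}\big).$$
A pair $\sigma$ obtains at least $f(\sigma)$ by making $A_\sigma$ certain. Conversely, the terms with $\sigma\succcurlyeq\tau$ all lie in $\{\theta\le f(\sigma)\}$. By Lemma 1, each other term has probability at most $\varepsilon/|\mathcal F|$. ∎

## 7. On the Minimality of Driver Sets

From now on all pairs are of class-$\infty$, and we identify a pair with its driver set. Then $\mathrm{An}_\tau=\mathrm{An}$, and (C2) holds automatically. In this section the agent may drive any subset of $I$.

**Def. (Attraction):** A set $N$ *attracts* $w\notin N$ if there are $r\in R(N)$ and a district $Q$ of $N$ such that $w$ is a sibling of $Q$, $w\in\mathrm{An}(r)$, and $Q\not\subseteq\mathrm{An}(r)$.

One can always take $r\in\partial N$. If $r\in N$, replace it by the last variable outside $N$ on a directed path from $w$ to $r$. Thus (C3) says exactly that $N$ attracts only members of $Z$.

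For $Z\subseteq I$, grow a set from $N=\varnothing$ as follows. Add any $w$ that lies in $\partial N\setminus I$, or that is attracted by $N$ and lies outside $Z$. Call a set *$Z$-stable* if no addition is possible.

Both $R(N)$ and the districts grow with $N$. So if $N$ lies inside a $Z$-stable set, every addition also lies inside that set. The process therefore ends at the least $Z$-stable set, which we call $K(Z)$. It avoids $Z$, and it has the following properties.

- **(K1)** If $Z\subseteq Z'$, then $K(Z')\subseteq K(Z)$, since $K(Z)$ is $Z'$-stable.
- **(K2)** If $Z'\cap K(Z)=\varnothing$, then $K(Z)\subseteq K(Z')$, since every addition made for $Z$ is allowed for $Z'$.
- **(K3)** $K(Z)$ is a certificate for $(\partial K(Z),Z)$. Every certificate for a pair $(X,Z)$ is $Z$-stable, and so contains $K(Z)$.

**Def. (Essential Set):** A set $Z\subseteq I$ is *essential* if $\partial K(Z)=Z$.

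**Theorem 2. (Sufficiency and Minimality):**

*(a) The essential sets form a sufficient family of the smallest possible size.*

*(b) For every essential $Z$ and every $\varepsilon>0$, there is an instance in which $Z$ has value $1$, while all other essential sets and all sets not containing $Z$ have value at most $\varepsilon$.*

*(c) The subsets of $P\subseteq I$ form a sufficient family iff $P$ contains the polynomial-time computable set*
$$X^{\circ}=\{v\in I: v\in\partial K(\{v\})\}.$$

*(d) The essential sets can be listed with polynomial delay.*

**Proof:** Start from any $Z_0\subseteq I$ and put $Z_{j+1}=\partial K(Z_j)$. By (K3), $Z_{j+1}\succcurlyeq Z_j$. By (K2), the sets $K(Z_j)$ increase. Once $K(Z_{j+1})=K(Z_j)$, the set $Z_{j+1}$ is essential. So every set is dominated by an essential one.

Let $Z$ be essential, and let $N$ be a certificate for $(X,Z)$. Then $K(Z)\subseteq N$, so $Z\subseteq R(N)$. Since $Z$ avoids $N$, we get $Z\subseteq\partial N\subseteq X$. Since $X$ avoids $K(Z)$, (K1) and (K2) give $K(X)=K(Z)$. Hence
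$$X\succcurlyeq Z\quad\Longrightarrow\quad Z=\partial K(X)\subseteq X.$$
In particular, no set dominates two essential sets, and no essential set dominates another. Corollary 1(a) now gives (a), and Theorem 1(b) gives (b).

Call $B\subseteq I$ *extendable* if $B\subseteq\partial K(B)$. In that case (K1) and (K2) give $K(\partial K(B))=K(B)$, so $\partial K(B)$ is an essential set containing $B$. Conversely, suppose $B\subseteq Z$ with $Z$ essential. Then $B\subseteq R(K(Z))\subseteq R(K(B))$ by (K1), and $B$ avoids $K(B)$, so $B$ is extendable. Thus $X^\circ$ is the union of the essential sets, and (c) follows from (a) and (b).

For (d), search a tree of states $(N,B)$, where $B$ is extendable and $N$ is a stage in the growth of $K(B)$. The root is $(\varnothing,\varnothing)$. If $N$ is $B$-stable, output the essential set $\partial N=\partial K(B)$. Otherwise choose a possible addition $w$. The first child is $(N\cup\{w\},B)$. If $w\in I$ and $B\cup\{w\}$ is extendable, there is a second child $(N,B\cup\{w\})$.

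The depth is at most $|V|$, and every leaf gives an output. Outputs below the first child omit $w$ and those below the second contain it, so there are no repetitions. To reach a given essential $Z$, take the second child exactly when $w\in Z$. This preserves $B\subseteq Z$ and $N\cap Z=\varnothing$. At the leaf, (K1) and (K2) give $K(B)=K(Z)$, so the output is $Z$. ∎

When $H=\varnothing$, nothing is attracted and the growth process is the backward chaining of $\mathcal C^*$. The only essential set is then $X^*=X^\circ$.

## 8. On Budgeted Objectives

Let $\mathcal F_k$ consist of the subsets of $I$ with at most $k$ members. Call $Z\in\mathcal F_k$ *indispensable* if it is the unique optimum of $\mathcal F_k$ in some instance. Say that $X$ *cuts* $Z$ if every directed path from $Z$ to $O$ meets $X$. Endpoints and paths of length zero count.

**Theorem 3. (Budgets):**

*(a) Let $H=\varnothing$. Then $X\succcurlyeq Z$ iff $X$ cuts $Z$. If $k\ge|X^*|$, then $\{X^*\}$ is sufficient. If $k<|X^*|$, there is a unique minimal sufficient subfamily of $\mathcal F_k$. It consists of the sets of size $k$ that are cut by no other member of $\mathcal F_k$. Indispensability can be tested in polynomial time.*

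*(b) With hidden variables, and with $k$ part of the input, testing indispensability is coNP-complete, even for one target.*

**Proof of (a):** Let $U(X)$ be the set of variables having a directed path to $O$ that avoids $X$. It is the least $N$ with $\partial N\subseteq X$. Hence $U(\partial U(X))=U(X)$ and $X^*=\partial U(I)$. Only (C1) is in force, so Theorem 1 gives
$$X\succcurlyeq Z\iff U(X)\cap Z=\varnothing\iff U(X)\subseteq U(Z).$$
The middle condition says that $X$ cuts $Z$. In particular, $X^*$ dominates every subset of $I$.

Let $k<|X^*|$. Given a member of $\mathcal F_k$, choose a dominator $Z\in\mathcal F_k$ with $U(Z)$ minimal under inclusion. We may assume $Z=\partial U(Z)$. The set $U(Z)$ meets $I$, since otherwise $U(Z)=U(I)$ and $Z=X^*$. If $|Z|<k$, adding a member of $U(Z)\cap I$ to $Z$ would shrink $U(Z)$. So $|Z|=k$.

If $X\in\mathcal F_k$ cuts this $Z$, minimality gives $U(X)=U(Z)$. Then $X\supseteq\partial U(X)=Z$, so $X=Z$. The stated family is therefore sufficient. By Corollary 1(b), each of its members belongs to every sufficient subfamily.

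Finally, consider the test, for any $k$. If $|Z|<k$ and $Z\ne I$, a proper superset in $\mathcal F_k$ dominates $Z$. Otherwise, any other member of $\mathcal F_k$ omits some $z\in Z$. For each $z\in Z$, compute a minimum vertex cut from $Z$ to $O$ that uses only $I\setminus\{z\}$. The set $Z$ is indispensable iff none of these cuts has size at most $k$. ∎

Part (b) is proved in the Appendix.

Part (a) remains exact when the only objective is to maximize the probability of one joint state of several targets. This follows from the AND-gate construction of Nobandegani and Psaromiligkos. Let the members of $Z$ be naturally $0$, and let every other variable be the conjunction of its parents. Then $Z$ can make all targets equal to $1$, while a set that does not cut $Z$ does so with probability zero.

## 9. Related Work

Lee and Bareinboim (2018, 2019) characterize the possibly optimal sets for atomic interventions with hidden variables. Their territories and interventional borders are the model for our sets $N$ and $\partial N$, and Theorem 2 is a class-$\infty$ counterpart of their fixed-point characterization. Lee and Bareinboim (2020) allow general scopes and give sufficient conditions for domination. Theorem 1 gives an exact condition whenever the dominating pair is closed.

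Simoes et al. (2026) find the minimal search space for one conditional intervention without hidden variables, and leave latent confounding to future work. The case $k=1$ of Theorem 3(a), with all non-targets intervenable, is theirs. Corollary 1 allows hidden variables and any number of drivers.

Van Merwijk, Carey and Everitt (2022) characterize the value of an observation in soluble influence diagrams. Carey, Lee and Evans (2024) give partial results beyond solubility, and Kumor, Zhang and Bareinboim (2021) characterize sequential imitability. These works keep the decision variables fixed. Here the two pairs may have different drivers, and neither need be soluble.

Several of our tools have precedents. Closedness is a special case of the partial nestedness of Ho and Chu (1972). Equation (1) uses the district factorization of Tian and Pearl (2002). Parity chains along confounded paths appear in Lee and Bareinboim's constructions. Van Merwijk et al. force honest reports by demanding an entry of a random string together with its index. Lemma 5 adapts that idea, using one-time authentication in the manner of Wegman and Carter (1981). The cuts in Theorem 3(a) are a version of the closest sets of Kratsch and Wahlström (2012).

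## 10. Conclusion

The sufficiency and minimality of $X^*$ are special cases of an exact description of domination, valid with hidden variables and under any constraint on the drivers. Three limits remain. The dominating pair must be closed, which intermediate policy classes need not be. The necessity proofs choose their own finite value sets, and these can be large. With several targets, the general necessity results use an event on the targets that need not be a single joint state.

## Appendix

### On Budgeted Objectives: Proof of Theorem 3(b)

By Corollary 1(b), $Z$ fails to be indispensable iff another member of $\mathcal F_k$ dominates it. Algorithm $\mathcal D^*$ checks such a member in polynomial time, so the problem is in coNP.

For hardness we use Vertex Cover, which is NP-complete (Karp 1972). The input is a graph $\Gamma$ on $\{1,\dots,n\}$ with at least one edge, and an integer $0\le t\le n$. The question is whether at most $t$ vertices can meet every edge.

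Put $k=n+t+1$. The intervenable variables are a set $Z$ of $k$ roots, a variable $d$, and $a_i,a_i',b_i$ for each vertex $i$. The other observed variables are the target $o$, a variable $c_i$ for each vertex, and a variable $w_{ij}$ for each edge $ij$ with $i<j$. The arrows are as follows.

- Every member of $Z$ points to every $b_i$ and every $w_{ij}$.
- Each $w_{ij}$ points to $b_i$, and each $b_i$ points to $c_i$.
- Each $c_i$ points to $a_i$, $a_i'$ and $d$.
- The variable $d$ points to every $a_i$ and $a_i'$.
- The variable $d$ and all $a_i,a_i'$ point to $o$.
- For each edge $ij$ with $i<j$, a separate hidden variable points to $w_{ij}$ and $c_j$.

We claim that another member of $\mathcal F_k$ dominates $Z$ iff $\Gamma$ has a vertex cover of size at most $t$.

Suppose $N$ is a certificate for $(X,Z)$, where $X\ne Z$ and $|X|\le k$. Some $z\in Z$ lies outside $X$, and hence outside $R(N)$. So no $b_i$ or $w_{ij}$ lies in $N$. Since $o\notin I$, we have $o\in N$. Let $J=\{i:c_i\in N\}$. For $i\in J$, we have $b_i\in\partial N$.

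If $i<j$ were adjacent members of $J$, the district of $c_j$ would have the sibling $w_{ij}\in\mathrm{An}(b_i)\setminus(N\cup Z)$. As $c_j\notin\mathrm{An}(b_i)$, this would violate (C3). So $J$ is independent, and in particular it omits some vertex.

For $i\notin J$, the non-intervenable variable $c_i$ lies outside $R(N)$. Its children $a_i,a_i',d$ are therefore outside $N$. Being parents of $o$, they lie in $\partial N$. Consequently
$$n+t+1\ge|X|\ge|J|+2(n-|J|)+1.$$
The complement of $J$ is thus a vertex cover of size at most $t$.

Conversely, let $J$ be independent with $n-|J|\le t$. Put $N=\{o\}\cup\{a_i,a_i',c_i:i\in J\}$. Its border is
$$X=\{d\}\cup\{b_i:i\in J\}\cup\{a_i,a_i':i\notin J\}.$$
This set has at most $k$ members and differs from $Z$. Conditions (C1) and (C2) hold.

All districts of $N$ are singletons. Only the districts $\{c_j\}$ with $j\in J$ can have siblings, and these siblings are variables $w_{ij}$ with $i\notin J$. The border variables descending from such a $w_{ij}$ are among $d$ and the variables $a_l,a_l'$. All of these also descend from $c_j$. So (C3) holds, and $X\succcurlyeq Z$. ∎
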